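# High-Dimensional MVDR Beamforming with Few RF Chains: Optimal Snapshot Complexity under Spiked Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—A fully digital array of $N$ sensors learns the minimum variance distortionless response (MVDR) beamformer to within 3 dB from about $2N$ snapshots. We determine what replaces this rule in a hybrid array, which digitizes only $K$ adaptively chosen linear combinations of each snapshot. The snapshots are Gaussian. Their covariance is the identity plus an unknown positive semidefinite matrix of rank at most $m\le N/2$ and norm at most $\kappa$, where $N$ and $\kappa$ exceed absolute constants. For $0<\varepsilon\le1$, the worst-case number of snapshots needed to bring the output power within a factor $1+\varepsilon$ of its minimum is of order $N^2/(K\varepsilon)$ if $K\ge(1+\eta)m$, and of order
$$\frac{N^2}{K\varepsilon}+\frac{Nm^2}{K^2}\log\Big(1+\frac{\kappa K}{m\varepsilon}\Big)$$
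if $K\le\min\{(1-\eta)m,\,m-5\}$. The constants depend only on the margin $\eta\in(0,1]$. The training length stays bounded as $\kappa\to\infty$ if and only if $K\ge m+1$. The lower bounds cover every adaptive receiver, and an explicit algorithm attains them. The second term arises because strong interferers can mask a weak one: finding one good beam then requires learning to null the strong interferers in a constant fraction of all $N$ directions.

**Index Terms**—MVDR beamforming, hybrid arrays, spiked covariance model, adaptive sensing, minimax lower bounds.

## I. INTRODUCTION

Radar, sonar and wireless receivers suppress interference by adapting their array weights to observed data. The usual target is the minimum variance distortionless response (MVDR) beamformer [1], which has the least output power among all beamformers with unit gain in the look direction. Because the environment changes, the number of snapshots needed to learn it is a basic design quantity. Reed, Mallett and Brennan [2] showed that about $2N$ signal-free snapshots bring an array of $N$ sensors within 3 dB of the optimum.

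For large arrays it is natural to exploit structure. When there are few sources, the covariance matrix is a low-rank perturbation of a scaled identity, known as a spiked model. Yang, McKay and Couillet [3] derived the eigenvalue shrinkage that asymptotically minimizes the MVDR output power in this model. Their method, like sample matrix inversion, requires every sensor to be digitized. Yet many large arrays, including the millimeter-wave systems [4] that help motivate [3], are *hybrid*. An analog network reduces the $N$ sensor signals to $K\ll N$ radio-frequency (RF) chains before sampling. The sample covariance matrix is then unavailable, and the receiver must decide what to measure.

Many procedures address this difficulty. Weight perturbation methods estimate gradients from the array output [5], [6], while recent schemes complete the covariance matrix from partial observations [7]. Fundamental limits are known for neighboring problems. These include covariance estimation from nonadaptive random projections [8], regression with few observed attributes [9], [10], and estimation of a leading eigenvector from two adaptive measurements per sample [11]. For beamforming itself, [12] gives local asymptotic minimax bounds. These results do not say how many snapshots a hybrid array needs, or how that number depends on the number and strength of the interferers.

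We answer this question up to constant factors for the Gaussian spiked model, outside a narrow window around $K=m$, where $m$ bounds the number of sources. Above the window, the cost is $N/K$ times the digital cost, however strong the interference. Below it there is an additional cost, proportional to $N(m/K)^2$ and logarithmic in the interference power. If the analog settings are scheduled in advance, the dependence on power below the window is at least linear.

The closest lower bound that we know is that of Blanchard, Ostrovskii and Saha [13, Lemma 27], which builds on ideas from quantum tomography [14]. It shows that estimating an $m$-dimensional covariance subspace from adaptive single-vector queries takes order $Nm^2$ queries. Our problem presents two further obstacles. First, a beamformer has only $N-1$ free coefficients, so the difficulty of estimating the covariance matrix does not imply that beamforming is difficult. Second, a beam that nearly nulls the interference carries very large Fisher information, and an adaptive receiver seeks out such beams. We overcome the first obstacle by hiding a weak interferer behind strong ones, and the second by an information inequality that holds even without noise.

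The matching algorithm is built from known components: randomized Nyström preconditioning [15], [16], recursive whitening as used in private estimation [17], and averaged stochastic gradients [18], [19]. Combined with a suitable level of diagonal loading, they attain the lower bound with no logarithmic gap.

## II. BACKGROUND

### A. Signal model and MVDR beamforming

The snapshots $x_1,x_2,\ldots\in\mathbb C^N$ are independent with law $\mathcal{CN}(0,C)$. The noise power is known and normalized to one, and $C$ belongs to the spiked class
$$\mathcal C(m,\kappa)=\{I+L:\ L\succeq0,\ \operatorname{rank}L\le m,\ \|L\|\le\kappa\}.$$
No array geometry is imposed on the interferers. The signal of interest (SoI) has a known unit-norm steering vector $a$. If it is present in the data, it counts among the $m$ sources.

A beamformer $h$ with $h^Ha=1$ has output power $\rho(h)=h^HCh$, which is the criterion of [3]. The minimizer and minimum are
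$$h_*=\frac{C^{-1}a}{a^HC^{-1}a},\qquad \rho_{\min}=\frac1{a^HC^{-1}a}.$$
For SoI-free data, $\rho(h)/\rho_{\min}$ is the factor lost in signal-to-interference-plus-noise ratio (SINR). If the SoI is present and $\rho(h)=(1+\varepsilon)\rho_{\min}$, that factor is $1+\varepsilon(1+\mathrm{SINR}_{\rm opt})$.

### B. Sample-based implementation with $K$ RF chains

At time $t$, a *receiver* selects a combiner $W_t\in\mathbb C^{N\times K}$ and observes only $W_t^Hx_t$. The combiner may be any measurable function of earlier observations and internal randomness. After $n$ snapshots, the receiver returns $\hat h$ with $\hat h^Ha=1$. It knows $m$ and $\kappa$. We call it *nonadaptive* if its combiners do not depend on the observations.

The *snapshot complexity* $n^*=n^*(N,K,m,\kappa,\varepsilon)$ is the least $n$ for which some receiver satisfies
$$\Pr\{\rho(\hat h)\le(1+\varepsilon)\rho_{\min}\}\ge\tfrac23\quad\text{for every }C\in\mathcal C(m,\kappa).\tag{1}$$
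The 3 dB criterion is $\varepsilon=1$.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend at most on the margin $\eta$ introduced below. Logarithms are natural.

## III. OPTIMAL HYBRID BEAMFORMER TRAINING

### A. The snapshot complexity

**Assumption 1.**

- (a) $1\le K\le N$, $1\le m\le N/2$ and $0<\varepsilon\le1$.
- (b) $\kappa\ge290$ and $N\ge N_0$, where $N_0$ is a sufficiently large absolute constant.

Throughout, fix $\eta\in(0,1]$ and write
$$\xi=\frac{\kappa K}{m\varepsilon}.$$

**Theorem 1.** [Snapshot complexity] *Let Assumption 1 hold.*

*(a) If $K\ge(1+\eta)m$, then $n^*\asymp N^2/(K\varepsilon)$.*

*(b) If $K\le\min\{(1-\eta)m,\,m-5\}$, then*
$$n^*\asymp\frac{N^2}{K\varepsilon}+\frac{Nm^2}{K^2}\log(1+\xi).\tag{2}$$

*(c) For fixed $N,K,m,\varepsilon$, we have $\sup_\kappa n^*<\infty$ if and only if $K\ge m+1$.*

*Proof:* Combine Theorems 2 and 4 below. For sufficiency in (c), use Theorem 2(a) with $\eta=1/m$. ∎

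**Remark 1.** The model allows arbitrary complex analog weights and has no quantization or noise after the combiner. The lower bounds therefore also apply to phase-only weights, subarrays and antenna switching. The upper bounds use the ideal hardware.

### B. Proposed algorithm

The receiver first learns a coarse covariance model and uses it as a preconditioner. It then refines a single beam.

**Algorithm 1** Hybrid MVDR training (parameters are given in Appendix A)

1. Draw a Haar unitary matrix $[R,Q]$, where $R$ has between $m$ and $2m$ columns. The entries of $R^Hx$ serve as reference beams.
2. Learn $T$ such that $u=T^HR^Hx$ is approximately white.
3. Learn $\hat B$ such that $\hat Bu$ approximately cancels the interference in $Q^Hx$.
4. Set $\hat C=(AA^H)^{-1}$, where
$$A^Hx=\begin{pmatrix}\sqrt{N/m}\;u\\ Q^Hx-\hat Bu\end{pmatrix}.\tag{3}$$
5. In coordinates whitened by a multiple of $\hat C$, run stochastic gradient descent on $\rho$ by correlating the current beam with random probe beams. Return the average iterate.

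The version for few chains has two modifications. If $\xi\le1$, Steps 1–4 are skipped. If $\xi>1$, they are run with artificial noise that raises the noise floor to
$$\Gamma=\max\{1,\ \varepsilon m^2/(NK)\}.\tag{4}$$
This diagonal loading balances the cost of deeper nulls against the cost of Step 5.

**Theorem 2.** [Achievability] *Let $1\le K,m\le N$, $\kappa>0$ and $0<\varepsilon\le1$. Algorithm 1 achieves (1) with*

*(a) $n\lesssim N^2/(K\varepsilon)$, if $K\ge(1+\eta)m$;*

*(b) $n\lesssim N^2/(K\varepsilon)+(Nm^2/K^2)\log(1+\xi)$, if $K\le2m$.*

*Proof:* See Appendix A.

### C. Information carried by a compressed snapshot

The converse rests on a limit to how fast any receiver can learn about more sources than it has chains.

**Theorem 3.** [Information rate] *Let $K\le d$ and $K\le q-3$. Let $\Theta\in\mathbb C^{d\times q}$ have independent $\mathcal{CN}(0,1/q)$ entries, and let $s_t\sim\mathcal{CN}(0,I_q)$ be independent and unobserved. An observer receives $y_t=W_t^H\Theta s_t$. Each $W_t\in\mathbb C^{d\times K}$ is chosen from earlier outputs and from side randomness independent of $\Theta$ and $(s_t)$. Then the mutual information between $\Theta$ and the observer's record after $n$ steps is at most*
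$$\frac{48\,q^2K^2}{(q-K)^3}\,n.$$

*Proof:* See Appendix B.

For $K\le(1-\eta)q$, this is $O(K^2/q)$ nats per snapshot, although the observations are noiseless. The proof maintains a prediction of the output covariance and occasionally corrects it with extra observations. A large prediction error would make the corrections reveal more about $\Theta$ than those observations can contain. The error must therefore be small on average.

### D. Lower bounds

**Theorem 4.** [Converse] *Let Assumption 1 hold.*

*(a) For every $K$, we have $n^*\gtrsim N^2/(K\varepsilon)$.*

*(b) If $K\le\min\{(1-\eta)m,\,m-5\}$, then $n^*\gtrsim(Nm^2/K^2)\log(1+\xi)$.*

*(c) Under the condition of (b), every nonadaptive receiver satisfying (1) has $n\gtrsim\kappa mN/(K\varepsilon)$.*

*(d) If $K\le m$, then $n^*\to\infty$ as $\kappa\to\infty$ with the other parameters fixed.*

*Proof:* See Appendix C.

The instance for (b) has $m-2$ strong interferers and one weak interferer whose steering vector is correlated with $a$. To reject the weak one, the receiver must measure its steering vector in order $N$ directions. Each direction is masked by the strong interferers. Reducing the masking by a constant factor in that many directions requires order $Nm$ nats, and Theorem 3 supplies only $O(K^2/m)$ per snapshot.

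**Remark 2.** For $m\ge2$, parts (a)–(c) hold whether the SoI is absent or present with any known power $p\le1$. In that range, the output power and SINR criteria agree up to a factor of two in $\varepsilon$. We do not determine the optimal dependence of the SINR criterion on a large SoI power.

## IV. COMPARISON WITH CLASSICAL RULES AND PREVIOUS METHODS

### A. The value of the spiked structure

For $K=N$, Theorem 1 gives $n^*\asymp N/\varepsilon$, the order achieved by sample matrix inversion. In a digital array, the spiked structure thus improves only the constant in the worst case. The faster rates of eigenvector methods [20] concern interferers that are all far above the noise.

In a hybrid array, the structure changes the order. The unstructured class is $m=N$.

**Corollary 1.** [Unstructured covariance] *Let $m=N$, $K\le N/4$ and $0<\varepsilon\le1$, and let Assumption 1(b) hold. Then, with absolute constants,*
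$$n^*\asymp\frac{N^2}{K\varepsilon}+\frac{N^3}{K^2}\log\Big(1+\frac{\kappa K}{N\varepsilon}\Big).$$

*Proof:* Use Theorem 2(b), and apply Theorem 4 to the subclass $\mathcal C(\lfloor N/2\rfloor,\kappa)$ with $\eta=1/3$. ∎

At 3 dB, with $\kappa\ge N/K$, knowing that there are at most $K/2$ sources therefore saves a factor of order at least $N/K$.

### B. Scheduled combiners

Covariance reconstruction from a preset sequence of analog settings is nonadaptive. In the regime of Theorem 1(b), such a scheme needs a training length at least linear in $\kappa$, whatever estimator or shrinkage follows it. Feedback to the analog network reduces this to a length linear in the interference level measured in decibels.

### C. Large-sample analysis

As $\varepsilon\to0$, the second term of (2) grows only like $\log(1/\varepsilon)$. A first-order analysis of Cramér–Rao type therefore cannot detect it. At 3 dB, however, it dominates whenever $m^2\log(1+\kappa K/m)\gg NK$. In that range, doubling $K$ reduces this term by a factor of four, apart from the change in the logarithm.

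## V. CONCLUSION

We have determined, up to constants, the worst-case training length of MVDR beamforming with $K$ RF chains in the Gaussian spiked model, on both sides of the transition at $K=m$. Exactly $m+1$ chains are needed for a training length that is bounded in the interference power.

The order of $n^*$ inside the window excluded by Theorem 1(a) and (b) remains open, as do the sharp constants. A calibrated array manifold or known signal constellations would give the receiver information that our model withholds, and may lead to different laws.

## APPENDIX A
## PROOF OF THEOREM 2

Every stage uses fresh snapshots. We write "w.h.p." for probability at least $0.99$, obtained by enlarging constants. Fewer than twenty such events are intersected, so the total failure probability is below $1/3$. We assume $K\ge2$ until the last subsection.

For an $i\times j$ standard complex Gaussian matrix $G$ with $i\ge j$, w.h.p.
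$$\|G\|^2\lesssim i,\qquad\sigma_{\min}^2(G)\gtrsim(i-j+1)^2/i.\tag{5}$$
The first bound is standard [21]. For the second, put $\alpha=i-j$. The mean eigenvalue density of $G^HG$ is $\sum_{l<j}\frac{l!}{(l+\alpha)!}L_l^\alpha(x)^2x^\alpha e^{-x}$, and the Laguerre polynomials satisfy $|L^\alpha_l(x)|\le\binom{l+\alpha}{l}e^{x/2}$. Integration gives
$$\Pr\{\sigma_{\min}^2\le x\}\le\binom{i}{\alpha+1}\frac{x^{\alpha+1}}{(\alpha+1)!}\le\Big(\frac{e^2ix}{(\alpha+1)^2}\Big)^{\alpha+1}.$$

### A. Refining one beam

**Lemma 1.** *Suppose the receiver knows $\hat C\succ0$ and $\Gamma\ge1$ with*
$$\operatorname{tr}(\hat C^{-1}C)\le N,\quad\operatorname{tr}(C^{-1}\hat C)\le\Gamma N,\quad h_*^H\hat Ch_*\le\Gamma\rho_{\min}.\tag{6}$$
*Then $O(\Gamma N^2/(K\varepsilon))$ snapshots give $\rho(\hat h)\le(1+\varepsilon)\rho_{\min}$ w.h.p.*

*Proof:* Change coordinates so that $\hat C=I$; now $a$ need not have unit norm. Let $\Pi$ project onto $a^\perp$, and let $H$ be $\Pi C\Pi$ restricted to $a^\perp$. Put $k=K-1$ and $\gamma=k/(4N^2)$.

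Start at $h_1=a/\|a\|^2$. Draw $G_t\in\mathbb C^{N\times k}$ with independent $\mathcal{CN}(0,1/k)$ entries, use $W_t=[h_t,G_t]$, and set
$$h_{t+1}=h_t-\gamma g_t,\qquad g_t=\Pi G_tG_t^Hx_tx_t^Hh_t.$$
The error $e_t=h_t-h_*$ lies in $a^\perp$. It satisfies $e_t^HHe_t=\rho(h_t)-\rho_{\min}$ and $\|e_1\|^2\le\|h_*\|^2\le\Gamma\rho_{\min}$. Given the past, Gaussian fourth moments yield
$$\mathbb Eg_t=He_t,\qquad\mathbb Eg_tg_t^H\preceq2\rho(h_t)\,\Pi\Big(C+\frac{\operatorname{tr}C}kI\Big)\Pi.\tag{7}$$
By interlacing, $\operatorname{tr}H^{-1}\le\operatorname{tr}C^{-1}$. Hence $\mathbb E\|g_t\|^2\le\rho(h_t)/\gamma$ and $\mathbb Eg_t^HH^{-1}g_t\le\Gamma\rho(h_t)/\gamma$. The first bound gives
$$\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-\gamma\,\mathbb E[\rho(h_t)-2\rho_{\min}].$$
Thus $\sum_{t\le n}\mathbb E\rho(h_t)\le3n\rho_{\min}$ when $n\ge\Gamma/\gamma$.

For $\hat h=n^{-1}\sum_{t\le n}h_t$, solving the recursion gives
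$$\hat h-h_*=\frac{H^{-1}[I-(I-\gamma H)^n]e_1}{n\gamma}-\frac1n\sum_{t<n}H^{-1}[I-(I-\gamma H)^{n-t}](g_t-He_t).$$
The summands are martingale differences, and $0\preceq\gamma H\preceq I$. Since $[1-(1-s)^n]^2\le ns$ on $[0,1]$,
$$\mathbb E\rho(\hat h)-\rho_{\min}\le\frac{\|e_1\|^2}{n\gamma}+\frac1{n^2}\sum_t\mathbb Eg_t^HH^{-1}g_t\le\frac{4\Gamma\rho_{\min}}{n\gamma}.$$
Markov's inequality completes the proof. ∎

### B. Reference beams

Let $r$ be the number of columns of $R$. For part (a), take $r=m+\lfloor\min(K-m,m)/2\rfloor$. For part (b), take $r=\min(2m,N)$. If $r=N$, everything involving $Q$ is omitted. Otherwise $r-m+1\gtrsim m$ in both cases.

Write $x=Vs+n_0$, where $V$ has $m$ orthonormal columns and $n_0$ is white noise. The matrix $R^HV$ has the law of $G_1(G^HG)^{-1/2}$, where $G$ is $N\times m$ Gaussian and $G_1$ consists of its first $r$ rows. By (5), w.h.p.
$$\|R^HV\|^2\lesssim m/N,\qquad\sigma_{\min}^2(R^HV)\gtrsim m/N.\tag{8}$$
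The first bound is trivial when $N<2m$.

Let $w$ be the residual of the population regression of $Q^Hx$ on $R^Hx$, and let $\Sigma$ be its covariance. Since $Q^Hn_0$ is independent of $(s,R^Hn_0)$, we have $\Sigma\succeq I$. The particular predictor $Q^HV(R^HV)^+R^Hx$ cancels $s$, so
$$\Sigma\preceq I+Q^HV(V^HRR^HV)^{-1}V^HQ.$$
Consequently,
$$\operatorname{tr}\Sigma\lesssim N,\qquad\|\Sigma\|\lesssim N/m.\tag{9}$$

The next two subsections construct $T$ such that, w.h.p., the covariance $M$ of $u=T^HR^Hx$ satisfies
$$c_0I\preceq M\preceq I\tag{10}$$
for a constant $c_0>0$. Condition on $R$ and $T$, and write $Q^Hx=Bu+w$. Those subsections also construct $\hat B$ such that $\Delta=B-\hat B$ and $\Omega=\mathbb E\Delta\Delta^H$ satisfy
$$\operatorname{tr}\Omega\lesssim N,\qquad\|\Omega\|\lesssim N/m.\tag{11}$$

These properties imply that the matrix $\hat C$ defined by (3) satisfies
$$\mathbb E\operatorname{tr}(\hat C^{-1}C)\lesssim N,\qquad\mathbb E\hat C\preceq O(1)\,C.\tag{12}$$
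The first bound follows from $\operatorname{tr}(\hat C^{-1}C)=(N/m)\operatorname{tr}M+\operatorname{tr}(\Delta M\Delta^H+\Sigma)$. For the second, fix $h$ and write $h^Hx=f^Hu+g^Hw$. Then $h^HCh\ge c_0\|f\|^2+\|g\|^2$. Also $h^Hx=(f-\Delta^Hg)^Hu+g^H(Q^Hx-\hat Bu)$, so
$$h^H\hat Ch=\|A^{-1}h\|^2=\frac mN\|f-\Delta^Hg\|^2+\|g\|^2.$$
By (11), its expectation is $O(\|f\|^2+\|g\|^2)$.

Below, $\operatorname{bd}(\cdot)$ denotes the block diagonal part for the partition in use. On positive semidefinite matrices it preserves the trace and does not increase the norm.

### C. Part (a)

Here $K-r\gtrsim K$, so all references can be observed together. From $O(r)$ snapshots, their sample covariance $S$ lies w.h.p. between one half and twice their covariance [21]. Then $T=(2S)^{-1/2}$ gives (10).

Split $Q^Hx$ into $O(N/K)$ blocks of size at most $K-r$. Regress each block on $u$ by least squares, using $2r$ snapshots. The block errors are independent and centered. The inverse Wishart mean gives
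$$\Omega=\frac{\operatorname{tr}M^{-1}}r\operatorname{bd}(\Sigma),$$
and (11) follows from (9). The cost is $O(mN/K)=O(N)$ snapshots.

By (12) and Markov's inequality, a constant multiple of $\hat C$ satisfies (6) w.h.p. with $\Gamma=O(1)$. Lemma 1 proves part (a).

### D. Part (b)

Use blocks of size $\lfloor K/2\rfloor$, the last possibly smaller, so that any two blocks can be observed together. Put $J=\log(2+\kappa m/N)$.

*Whitening.* Start with $T=I$. In each round, estimate each block of the current $M$ on or above the diagonal from its own $n_1$ snapshots. This gives a Hermitian estimate $\hat M$.

For a unit vector $f$, the error $f^H(\hat M-M)f$ is a sum of independent centered variables. Those belonging to block $(i,j)$ have subexponential norm $O(\|M\|\|f_i\|\|f_j\|/n_1)$. The squared norms sum to $O(\|M\|^2/n_1)$. Bernstein's inequality and a $1/4$-net of size $9^{2r}$ [21] show that $n_1=O(r)$ ensures
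$$\Pr\{\|\hat M-M\|\le0.01\|M\|\}\ge0.99.\tag{13}$$

Let $\hat M_+$ be the positive part of $\hat M$. Replace $T$ by $TY^{-1/2}$, where $Y=I+3\hat M_+/\|\hat M_+\|$. On the event in (13), $Y$ lies between $0.88$ and $1.12$ times $I+3M/\|M\|$. If $M$ has condition number $\chi$, the new condition number $\chi'$ is then at most $(1.12/0.88)(\chi+3)/4$. In every case $\chi'\le4\chi$. Therefore
$$\mathbb E[\chi'\mid\text{past}]\le\chi/2+1.$$
Initially $\chi\lesssim1+\kappa m/N$ by (8). After $O(J)$ rounds, $\chi=O(1)$ w.h.p. One further estimate and the rescaling $T\leftarrow T/(2\|\hat M\|)^{1/2}$ give (10). The cost is $O(Jm^3/K^2)$.

*Cancellation.* Start with $\hat B=0$. The residual $Q^Hx-\hat Bu$ has cross-covariance $\Delta M$ with $u$. In each round, estimate each block of this cross-covariance from its own $n_2=\lceil2r/c_0\rceil$ snapshots, and add the estimate to $\hat B$. The new error is $\Delta(I-M)-Z$. Given the past, $Z$ has independent centered blocks, and
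$$\mathbb EZZ^H=\frac{\operatorname{tr}M}{n_2}\operatorname{bd}(\Delta M\Delta^H+\Sigma).\tag{14}$$
Hence the new second moment satisfies $\Omega'\preceq(1-c_0)\Omega+\frac{c_0}2\operatorname{bd}(\Omega+\Sigma)$. Writing $|\cdot|$ for either the trace or the norm,
$$|\Omega'|\le(1-c_0/2)|\Omega|+(c_0/2)|\Sigma|.$$
Initially $\Omega=BB^H\preceq c_0^{-1}Q^HCQ$, which exceeds the bounds (11) by at most a factor $O(1+\kappa m/N)$. Thus $O(J)$ rounds give (11). The total cost of obtaining (12) is $O(JNm^2/K^2)$.

*Loading.* If $\xi\le1$, then (6) holds with $\hat C=\Gamma I$ and $\Gamma=1+m\kappa/N$. Lemma 1 uses $O(N^2/(K\varepsilon)+\xi Nm^2/K^2)$ snapshots, as required.

If $\xi>1$, take $\Gamma$ from (4). By adding simulated noise to its outputs and rescaling, the receiver can sample the model $C_\Gamma=I+L/\Gamma$. This model satisfies $C/\Gamma\preceq C_\Gamma\preceq C$. Since $\kappa m/(N\Gamma)\le\xi$, obtaining (12) for $C_\Gamma$ costs $O((Nm^2/K^2)\log(1+\xi))$ snapshots.

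By Markov's inequality, a constant multiple of $\Gamma\hat C$ then satisfies (6) for $C$ w.h.p., with parameter $O(\Gamma)$. Lemma 1 costs a further $O(N^2/(K\varepsilon)+Nm^2/K^2)$ snapshots. This proves part (b).

### E. A single chain

For $K=1$, run the procedure for $K=2$. It needs only estimates of output powers and of correlations $\mathbb Ey_1\bar y_2$ between two beams. If $\phi$ is a uniform phase, then $e^{\mathrm i\phi}|y_1+e^{\mathrm i\phi}y_2|^2$ is an unbiased estimate of this correlation from one chain. In the whitening stage it has subexponential norm $O(\|M\|)$, so (13) still holds.

In the other stages, first estimate each power $P_i=\mathbb E|y_i|^2$ by an average $\hat P_i$ over two snapshots. Then use
$$(\hat P_1\hat P_2)^{1/2}e^{\mathrm i\phi}\,\big|\hat P_1^{-1/2}y_1+e^{\mathrm i\phi}\hat P_2^{-1/2}y_2\big|^2.$$
This estimate is unbiased. Its second moment is $O(P_1P_2)$, because $\mathbb E[P_i/\hat P_i]=2$. The second-moment upper bounds in (7) and (14) therefore hold up to constants, which are absorbed into $\gamma$ and $n_2$. ∎

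## APPENDIX B
## PROOF OF THEOREM 3

We use the Donsker–Varadhan inequality [22]: for probability measures $\mathsf P,\mathsf Q$,
$$\mathbb E_{\mathsf P}f\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}e^f.\tag{15}$$
We may assume that each $W_t$ has orthonormal columns. Put $P=\Theta\Theta^H$. For a $K\times K$ matrix $X$ with nonnegative eigenvalues, define
$$\ell(X)=\operatorname{tr}X-K-\log\det X\in[0,\infty].$$
Then $\mathrm{KL}(\mathcal{CN}(0,\Sigma)\|\mathcal{CN}(0,\Sigma'))=\ell(\Sigma'^{-1}\Sigma)$.

For $D\succ0$, let $\pi_D$ be the law of a $d\times q$ matrix with independent $\mathcal{CN}(0,D/q)$ columns. The prior is $\pi_I$, and
$$\log\frac{d\pi_D}{d\pi_I}(\Theta)=q\Phi(D),\qquad\Phi(D)=-\log\det D-\operatorname{tr}[(D^{-1}-I)P].$$
If $D$ is a function of a record $\mathcal F$, then (15) gives the variational bound of [23]:
$$q\,\mathbb E\Phi(D)\le I(\Theta;\mathcal F).\tag{16}$$

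*An enlarged record.* Set
$$\nu=\lfloor(q+K)/2\rfloor,\qquad\beta=2/(q-\nu)\le1.$$
At each step, independently with probability $\beta$, generate $\nu$ extra outputs with the same $W_t$ and fresh source vectors. Let $S_t$ be their sample covariance. The observer ignores these outputs. Let $\mathcal F_t$ contain the side randomness and all outputs and coin tosses through time $t$, and put $I_t=I(\Theta;\mathcal F_t)$.

Start with $D_1=I$, and define
$$\Sigma_t=W_t^HPW_t,\qquad\hat\Sigma_t=W_t^HD_tW_t,\qquad\ell_t=\ell(\hat\Sigma_t^{-1}\Sigma_t).$$
If there are no extra outputs at time $t$, set $D_{t+1}=D_t$. Otherwise apply a step of Gaussian iterative proportional fitting [24]:
$$D_{t+1}^{-1}=D_t^{-1}+W_t(S_t^{-1}-\hat\Sigma_t^{-1})W_t^H.$$
With the isometry $U=D_t^{1/2}W_t\hat\Sigma_t^{-1/2}$, this reads
$$D_t^{1/2}D_{t+1}^{-1}D_t^{1/2}=I-UU^H+U\hat\Sigma_t^{1/2}S_t^{-1}\hat\Sigma_t^{1/2}U^H.$$
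Thus $D_{t+1}\succ0$ and $\det D_{t+1}/\det D_t=\det S_t/\det\hat\Sigma_t$. An update therefore changes $\Phi$ by
$$\Phi(D_{t+1})-\Phi(D_t)=\ell_t-\ell(S_t^{-1}\Sigma_t).\tag{17}$$

Given $\Theta$ and $\mathcal F_{t-1}$, the matrix $\nu\Sigma_t^{-1/2}S_t\Sigma_t^{-1/2}$ is standard complex Wishart with $\nu$ degrees of freedom. Its inverse has mean $I/(\nu-K)$. Applying Jensen's inequality to the log determinant gives
$$\mathbb E\,\ell(S_t^{-1}\Sigma_t)\le\frac{K^2}{\nu-K}.\tag{18}$$
The new outputs at time $t$ are conditionally independent with law $\mathcal{CN}(0,\Sigma_t)$, and their expected number is $1+\beta\nu$. Comparing them with the $\mathcal F_{t-1}$-measurable law $\mathcal{CN}(0,\hat\Sigma_t)$ yields
$$I_t-I_{t-1}\le(1+\beta\nu)\,\mathbb E\ell_t.\tag{19}$$

*The potential.* Define
$$\Psi_t=I_t-q\,\mathbb E\Phi(D_{t+1})=\mathbb E\,\mathrm{KL}(\mathsf P_{\Theta\mid\mathcal F_t}\|\pi_{D_{t+1}})\ge0,\qquad\Psi_0=0.$$
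We first check by induction that these quantities are well defined and finite. Under $\pi_{D_t}$, the matrix $X=\hat\Sigma_t^{-1/2}\Sigma_t\hat\Sigma_t^{-1/2}$ has density proportional to $(\det X)^{q-K}e^{-q\operatorname{tr}X}$. Hence $e^{\ell(X)/2}$ has a finite mean depending only on $q$ and $K$. By (15), $\Psi_{t-1}<\infty$ implies $\mathbb E\ell_t<\infty$. In particular, $\Sigma_t$ and $S_t$ are almost surely invertible. Equations (17)–(19) then show that $\Phi(D_{t+1})$ is integrable and that $I_t$ and $\Psi_t$ are finite.

Since $\beta(q-\nu)=2$, the same equations give
$$\Psi_t-\Psi_{t-1}\le(1+\beta\nu-\beta q)\,\mathbb E\ell_t+\frac{\beta qK^2}{\nu-K}=-\mathbb E\ell_t+\frac{\beta qK^2}{\nu-K}.$$
Sum over $t$ and use $\Psi_n\ge0$. We have $\nu-K\ge(q-K)/3$, $\beta\le4/(q-K)$ and $1+\beta\nu\le4q/(q-K)$. Together with (19), this yields
$$\sum_{t\le n}\mathbb E\ell_t\le\frac{12\,qK^2n}{(q-K)^2},\qquad I_n\le\frac{48\,q^2K^2n}{(q-K)^3}.\tag{20}$$
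The observer's record is contained in $\mathcal F_n$, which proves the theorem. ∎

## APPENDIX C
## PROOF OF THEOREM 4

### A. The random instance

Rotate coordinates so that $a$ is the first basis vector, and put $d=N-1$. Take $q=0$ for part (a) and $q=m-2$ for parts (b) and (c). In both cases $q\le d/2$.

Draw $\Theta$ as in Theorem 3 and put $P=\Theta\Theta^H$, with $P=0$ if $q=0$. Independently draw $v\sim\mathcal{CN}(0,I_d/d)$. Fix an SoI power $p\in[0,1]$, with $p=0$ if $m=1$. Set
$$L=p\,aa^H+\tau\begin{pmatrix}1\\v\end{pmatrix}\begin{pmatrix}1\\v\end{pmatrix}^{H}+\mu\begin{pmatrix}0&0\\0&P\end{pmatrix},\qquad\tau=48,\quad\mu=\frac{\kappa q}{18d}.$$
Let $\Pi_\Theta^\perp$ project onto the orthogonal complement of the range of $\Theta$. For $N\ge N_0$, the event
$$\mathcal E=\{\|v\|^2\le2,\ \ \|\Pi_\Theta^\perp v\|^2\ge\tfrac14,\ \ q\|P\|\le9d\}$$
has probability at least $0.99$. On it, $\|L\|\le145+\kappa/2\le\kappa$.

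Consider a receiver satisfying (1). Let $\mathcal S$ be the event that $\mathcal E$ holds and $\rho(\hat h)\le(1+\varepsilon)\rho_{\min}$. Then $\Pr(\mathcal S)\ge0.66$.

Write $\hat h=(1,g^T)^T$, $C_1=I+\mu P$ and $b=v^HC_1^{-1}v$. We have
$$\rho(\hat h)=1+p+g^HC_1g+\tau|1+v^Hg|^2.\tag{21}$$
The minimizer is $g_*=-C_1^{-1}v/(b+1/\tau)$, and $\rho_{\min}=1+p+1/(b+1/\tau)$. On $\mathcal E$ we have $1/4\le b\le2$, so $\rho_{\min}\le6$.

We strengthen the receiver by giving it the first sensor for free, together with $K$ beams on the other $d$ sensors. From now on $W_t$ is $d\times K$ with orthonormal columns. Its output is
$$W_t^H(\sqrt\mu\,\Theta s_t+\sqrt\tau\,vz_t+n_t),$$
where $s_t$, $z_t$ and $n_t$ are independent standard complex Gaussians. The first sensor does not depend on $v$ or $\Theta$.

Condition on the receiver's record, on $\Theta$, and on all $z_t$. The likelihood of $v$ is then Gaussian, even though the combiners are adaptive. Thus $v$ has conditional law $\mathcal{CN}(\bar v,V)$, where
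$$V=(dI+\tau F)^{-1},\qquad F=\sum_{t\le n}|z_t|^2J_t,\qquad J_t=W_t(W_t^HC_1W_t)^{-1}W_t^H\preceq I.$$

### B. A good beamformer needs information in many directions

Let $\mathcal N_X(\lambda)$ be the number of eigenvalues of $X$ that exceed $\lambda$.

**Lemma 2.** *There is an absolute constant $\delta\in(0,1)$ such that, with $\lambda=\delta d/\varepsilon$,*
$$\mathbb E\,\mathcal N_F(\lambda)\ge\delta d.\tag{22}$$

*Proof:* Suppose (22) fails. We show that $\Pr(\mathcal S)<1/2$ when $\delta$ is small and $N_0$ is large.

First let $\varepsilon\ge\sqrt\delta$. Then
$$\mathbb E\|\bar v\|^2=1-\mathbb E\operatorname{tr}V=\frac1d\,\mathbb E\operatorname{tr}[\tau F(dI+\tau F)^{-1}]\le\delta+\tau\sqrt\delta.$$
Put $\tilde g=g/\|g\|$, or zero if $g=0$. Since $V\preceq I/d$,
$$\mathbb E|\tilde g^Hv|^2\le\delta+\tau\sqrt\delta+1/d.$$
On $\mathcal S$ we have $\rho(\hat h)\le12$. By (21), $\|g\|^2\le12$ and $|v^Hg|\ge1/2$, so $|\tilde g^Hv|^2\ge1/48$. Markov's inequality gives $\Pr(\mathcal S)<1/2$.

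Now let $\varepsilon<\sqrt\delta$. With probability at least $1-8\delta$, we have $\mathcal N_F(\lambda)\le d/8$. On this event, let $\Pi$ project onto the vectors orthogonal to $g$, to the range of $\Theta$, and to the eigenvectors of $F$ with eigenvalue above $\lambda$. Its rank is at least $d/4$, and it is fixed under the conditioning. Hence
$$\sigma:=\operatorname{tr}(\Pi V)\ge\frac{d/4}{d+\tau\lambda}\ge\frac\varepsilon{4(\sqrt\delta+\tau\delta)}.$$
Whatever the mean $\bar v$, the conditional Laplace transform satisfies
$$\mathbb Ee^{-s\|\Pi v\|^2}\le\det(I+s\Pi V\Pi)^{-1}\le(s\sigma)^{-1}.$$
Taking $s=100/\sigma$ shows that $\|\Pi v\|^2\ge\sigma/100$, except with probability $e/100$.

Since $\Pi g=0$ and $\Pi C_1^{-1}=\Pi$, on $\mathcal E$ we then have
$$\rho(\hat h)-\rho_{\min}\ge\|g-g_*\|^2\ge\frac{\|\Pi v\|^2}9\ge\frac\varepsilon{3600(\sqrt\delta+\tau\delta)}>6\varepsilon$$
for small $\delta$. This excludes $\mathcal S$. Therefore $\Pr(\mathcal S)\le8\delta+e/100<1/2$. ∎

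### C. Parts (a) and (c)

Lemma 2 implies $\mathbb E\operatorname{tr}F\ge\delta^2d^2/\varepsilon$. Since $\operatorname{tr}J_t\le K$, we also have $\mathbb E\operatorname{tr}F\le nK$. This proves (a).

In parts (b) and (c), we have $q\asymp m$, $q-K\ge3$ and $q-K\ge\frac35(m-K)\gtrsim q$. For a nonadaptive receiver, $W_t$ is independent of $\Theta$. The inverse Wishart mean gives
$$\mathbb E\operatorname{tr}J_t\le\frac1\mu\,\mathbb E\operatorname{tr}(W_t^HPW_t)^{-1}=\frac{qK}{\mu(q-K)}\lesssim\frac K\mu.$$
As $z_t$ is independent of $J_t$, we obtain $n\gtrsim\mu d^2/(K\varepsilon)$. This proves (c).

### D. Part (b)

An observer of the noiseless outputs $W_t^H\Theta s_t$ can simulate the receiver. Its side randomness consists of $v$, the $z_t$, the SoI waveform, the noise and the receiver's own randomness. Appendix B therefore applies. With $\Lambda=nK^2/q^2$, (20) gives
$$\sum_t\mathbb E\ell_t\lesssim q\Lambda,\qquad I_n\lesssim q\Lambda.\tag{23}$$
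Note that $z_t$ is independent of $(\Theta,W_t,D_t)$, because $W_t$ and $D_t$ are computed from earlier snapshots.

*An observable substitute for $F$.* Define the $\mathcal F_n$-measurable matrix
$$M=\sum_t|z_t|^2W_t\hat\Sigma_t^{-1}W_t^H.$$
Since $s\le2(s-1-\log s)+2$ for $s>0$,
$$\mathbb E\operatorname{tr}(MP)=\sum_t\mathbb E\operatorname{tr}(\hat\Sigma_t^{-1}\Sigma_t)\le\sum_t(2\mathbb E\ell_t+2K)\lesssim nK.$$
Apply (16) with $D=(I+\alpha M)^{-1}$ and $\alpha=K/q^2$. This gives
$$\mathbb E\log\det(I+\alpha M)\le I_n/q+\alpha\,\mathbb E\operatorname{tr}(MP)\lesssim\Lambda.\tag{24}$$

*Comparison of $F$ and $M$.* Fix $y>0$ and put $\theta=e^{-1-y}$. Let $\Pi_t$ be the spectral projection of $\hat\Sigma_t^{-1/2}\Sigma_t\hat\Sigma_t^{-1/2}$ onto eigenvalues below $\theta$. Each such eigenvalue contributes at least $y$ to $\ell_t$, so $\operatorname{rank}\Pi_t\le\ell_t/y$. Set
$$B_t=I+\mu\Sigma_t,\qquad B_t'=B_t+\mu\theta\,\hat\Sigma_t^{1/2}\Pi_t\hat\Sigma_t^{1/2}\succeq\mu\theta\,\hat\Sigma_t.$$
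We have $J_t=W_tB_t^{-1}W_t^H$. The matrix $W_t(B_t^{-1}-B_t'^{-1})W_t^H$ lies between $0$ and $I$ and has rank at most $\ell_t/y$. Summing with weights $|z_t|^2$ and using (23), we obtain
$$F\preceq\frac M{\mu\theta}+F',\qquad F'\succeq0,\qquad\mathbb E\operatorname{tr}F'\lesssim\frac{q\Lambda}y.\tag{25}$$

*Counting eigenvalues.* Weyl's inequality gives $\mathcal N_F(\lambda)\le\mathcal N_M(\lambda\mu\theta/2)+\mathcal N_{F'}(\lambda/2)$. Combining (22), (24) and (25),
$$d\lesssim\frac\Lambda{\log(1+\alpha\lambda\mu\theta/2)}+\frac{q\Lambda}{\lambda y}.\tag{26}$$
Put $\zeta=\delta\xi/(36e)$ and choose $y=\frac12\log(1+\zeta)$. Then
$$1+\frac{\alpha\lambda\mu\theta}2=1+\frac{\delta\kappa K}{36e\,q\varepsilon}e^{-y}\ge1+\zeta e^{-y}\ge e^y.$$
Also $\lambda\ge\delta q$. Both terms of (26) are therefore $O(\Lambda/y)$, so $\Lambda\gtrsim dy$. By concavity, $y\gtrsim\log(1+\xi)$. Hence
$$n=\frac{q^2\Lambda}{K^2}\gtrsim\frac{Nm^2}{K^2}\log(1+\xi).$$

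### E. Part (d)

Now let $\Theta$ be an $N\times m$ standard complex Gaussian matrix, and take $L=\sqrt\kappa\,\Theta\Theta^H$. Then $\Pr\{\|L\|\le\kappa\}\to1$. The zero-forcing beamformer shows that $\rho_{\min}\le\|\Pi_\Theta^\perp a\|^{-2}$. Success therefore requires
$$\|\Theta^H\hat h\|^2\le2\kappa^{-1/2}\|\Pi_\Theta^\perp a\|^{-2}.\tag{27}$$

Fix $n$, and give the receiver the noiseless outputs $y_t=W_t^H\Theta s_t$, with $W_t$ orthonormal. Let $\mathsf P$ be the joint law of $\Theta$ and the record. Let $\mathsf Q$ be the law obtained when the same receiver is instead fed independent $\mathcal{CN}(0,I_K)$ outputs.

Under $\mathsf Q$, the record is independent of $\Theta$. Since $\|\hat h\|\ge1$, the $\mathsf Q$-probability of (27) tends to zero as $\kappa\to\infty$, uniformly over receivers.

Let $\mathcal L_t$ be the likelihood ratio of $\mathsf P$ to $\mathsf Q$ through time $t$. For any event $E$ determined by $\Theta$ and the record through that time, and any $u>0$,
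$$\mathsf P(E)\le\mathsf P\{\mathcal L_t>u\}+u\,\mathsf Q(E).\tag{28}$$
It thus suffices to show that $\mathcal L_n$ exists and is bounded in $\mathsf P$-probability, uniformly over receivers.

We argue by induction from $\mathcal L_0=1$. Under $\mathsf Q$, the matrix $\Sigma_t=W_t^H\Theta\Theta^HW_t$ has a fixed Wishart law, which is nonsingular because $K\le m$. By (28) at time $t-1$, $1/\det\Sigma_t$ is almost surely finite and uniformly bounded in $\mathsf P$-probability. So is $\|y_t\|\le\|\Theta s_t\|$. The bound
$$\mathcal L_t\le\mathcal L_{t-1}\,e^{\|y_t\|^2}/\det\Sigma_t$$
completes the induction. Hence no fixed $n$ satisfies (1) for large $\kappa$. ∎
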